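# Agnostic Reinforcement Learning with Unbounded Hidden Memory and Rich Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

In agnostic Reinforcement Learning (RL), the learner must match the best policy in a class $\Pi$ without a realizable class of models or value functions. Dann et al. (2021) showed that the sample complexity is polynomial in the horizon $H$ when the transition matrices have constant rank, and that the degree of the polynomial must grow with the rank. An environment that hides a single queue has infinite rank, which suggests an exponential sample complexity. We show that it is polynomial, for the queue and for every other fixed hidden mechanism.

Let the environment be an arbitrary machine with unbounded memory, driven by finitely many unknown random sources. Each source emits a rich observation and a hidden symbol from a finite alphabet. Then $H^{O(1)}\log|\Pi|/\varepsilon^2$ episodes suffice for any class of Markov policies, and each episode can be stopped after a constant number of uniformly random actions. The constants depend only on the machine. Polynomial bounds also hold for arbitrary history-dependent policies. For stationary policies, they are achieved by one algorithm that is told nothing about the machine. The worst-case exponent of $H$ is $2^{\Theta(d)}$ for a stack with $d$ symbols, and it has no computable bound for two counters.

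## 1 Introduction

Many decision problems combine rich observations with a large hidden state. A triage policy reads the text of each request, while its decisions feed a backlog that it never sees. A software agent reads tool outputs, while its actions push and pop a hidden call stack. In such problems we seldom have an accurate model of the observations. We usually do have a class $\Pi$ of candidate policies, and we want to find the best one.

With $K$ actions and horizon $H$, this agnostic problem takes about $\min\{|\Pi|,K^H\}$ episodes in the worst case (Kearns et al., 2000; Krishnamurthy et al., 2016). Dann et al. (2021) found a way around this barrier that works for every $\Pi$. If each policy induces a transition matrix of rank $d$, the Cayley–Hamilton theorem makes its expected rewards an autoregression of order $d$. The first $3d$ steps of an episode then determine the rest, and estimation errors grow by a factor of only $H^{O(d)}$. Their lower bound of $(H/d)^{\Omega(d)}$ comes from a combination lock that uses its hidden states as a timer.

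A backlog or a stack has infinite rank, and its rewards need not satisfy any autoregression. Unbounded memory also allows far more elaborate timers. This raises the following question: *Can one fixed environment with unbounded hidden memory act as an exponentially hard lock at all large horizons, or does extrapolation from the first few steps survive without a rank bound?*

We show that extrapolation survives, provided that the environment has finitely many unknown sources of randomness. These sources may be chosen adversarially for each $H$ and $\Pi$, over an arbitrarily large observation space.

**Our Contributions:**

- For every machine, we give an algorithm that learns any class of Markov policies from $H^{O(1)}\log|\Pi|/\varepsilon^2$ episodes of constant length (Theorem 1). The policies may depend on time. We assume no rank bound, mixing, observability or resets. A quantitative form of Hilbert's basis theorem takes the place of the Cayley–Hamilton theorem.
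- We extend the result to arbitrary history-dependent policies, with $(H/\varepsilon)^{O(1)}\log|\Pi|$ episodes of the same length (Theorem 2).
- We show that both finiteness conditions in our model are necessary (Corollary 1). We also bound the exponent of $H$ for three kinds of memory (Theorem 4). It is linear in the size of a finite machine, exponential in the alphabet size of a stack, and beyond every computable function for two counters.
- For stationary policies, we give a single algorithm that needs $H^{O(1)}\log|\Pi|/\varepsilon^2$ episodes on every machine, including uncomputable ones, without knowing which machine it faces (Theorem 5).

## 2 Problem Setup

The observation space $\mathcal X$ is finite but arbitrarily large, and the actions are $[K]=\{1,\dots,K\}$. A **machine** $\mathcal M$ consists of integers $m,b\ge1$, an arbitrary set $\mathcal S$ of hidden states, an initial state $s_1$, and arbitrary maps
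$$\mathrm{src}:\mathcal S\to[m],\qquad \mathrm{next}:\mathcal S\times[b]\times[K]\to\mathcal S,\qquad \mathrm{rew}:\mathcal S\times[b]\times[K]\to[0,1]\cap\mathbb Q .$$
Its **sources** are $m$ distributions $Q=(Q_1,\dots,Q_m)$ on $\mathcal X\times[b]$.

**Assumption 1 (Finitely many sources).** There are a machine and sources such that step $h$ of an episode proceeds as follows.

1. A fresh pair $(x_h,z_h)\sim Q_{\mathrm{src}(s_h)}$ is drawn.
2. The agent sees $x_h$, plays $a_h$ and sees $r_h=\mathrm{rew}(s_h,z_h,a_h)$.
3. The state becomes $s_{h+1}=\mathrm{next}(s_h,z_h,a_h)$.

The agent never sees the state $s_h$, the outcome $z_h$ or the index of the source. The sources are unknown and unrestricted. The learner knows the machine until Section 6.2, where we remove this requirement.

Finite machines already cover POMDPs with finitely many states and binary rewards: let $z$ list the next state and the reward for each action. In the same way they cover MDPs whose transitions are mixtures of $d$ fixed distributions, including the hard instances of Dann et al. (2021). Low-rank kernels that have only signed factorizations are not covered. The next example lies outside every rank assumption.

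**Example 1 (Hidden backlog).** Let $s\in\{0,1,2,\dots\}$ be a backlog that starts at $0$. A single source emits a request $x$ and a vector $z\in\{-1,0,1\}^K$. Action $a$ leads to $\max\{0,s+z_a\}$, and the reward is $\mathbf 1\{s=0\}$. If $z_{\pi(x)}$ is uniform on $\{\pm1\}$, the expected reward of $\pi$ at step $h$ is of order $h^{-1/2}$. A solution of a constant-coefficient linear recurrence that tends to zero does so exponentially. These rewards therefore satisfy no autoregression of any order.

A policy is *stationary* if $a_h=\pi(x_h)$ and *Markov* if $a_h=\pi_h(x_h)$. It is *history-dependent* if $a_h$ is any function of $(x_{1:h},a_{1:h-1},r_{1:h-1})$. Policies in $\Pi$ are deterministic; a random seed can be included in $x_h$. We write $V^\pi_Q=\mathbb E^\pi_Q[\sum_{h\le H}r_h]$, and $V^\pi$ when $Q$ is the true tuple of sources.

**Learning objective.** Given a finite class $\Pi$, the learner should return a policy $\tilde\pi$ with $V^{\tilde\pi}\ge\max_{\pi\in\Pi}V^\pi-\varepsilon$, with probability at least $1-\delta$. Throughout, the constants $C,C_0,k,\kappa,L$ depend only on $\mathcal M$, which includes $K$. They never depend on $H,\mathcal X,Q$ or $\Pi$.

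## 3 Related work

The closest work is Dann et al. (2021). We follow its plan of exploring uniformly for a few steps and extrapolating, and our lower bound adapts its lock. Later work on agnostic RL restricts the policy class (Jia et al., 2023) or grants resets (Krishnamurthy et al., 2025); see Li (2025) for an overview. The model that we fit is a policy emulator in the sense of Krishnamurthy et al. (2025), since it reproduces policy values without resembling the true environment. To our knowledge, the best earlier guarantee under Assumption 1 is the generic one, of order $\min\{|\Pi|,K^H\log|\Pi|\}$.

Polynomial guarantees with hidden state typically assume observability (Liu et al., 2022), hindsight access to the state (Lee et al., 2023) or fast mixing (Hu and Wager, 2023). Kallus and Zhou (2022) study contexts that drive an observed system state, and Hahn et al. (2022) study RL in recursive MDPs.

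Belkin and Sinha (2010) used Hilbert's basis theorem to show that finitely many moments identify a member of a polynomial family of distributions. In analysis, the same idea appears as the Bautin ideal of a power series. It bounds all coefficients by the first few, with a loss exponential in the index (Françoise and Yomdin, 1997). Batenkov and Yomdin (2014) survey these bounds and the difficulty of making the loss subexponential. We need a polynomial loss, uniformly over nonparametric sources. We obtain it by combining a theorem of Malgrange (1966) with the stability of a stochastic process under complex perturbations of size $1/H$.

Theorem 2 uses a regularity argument of the kind developed for multicalibration (Trevisan et al., 2009; Hébert-Johnson et al., 2018), which Marcussen et al. (2025) applied to product distributions. Its split-and-merge form resembles Mansour and McAllester (2002). We combine it with sample compression (Littlestone and Warmuth, 1986).

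## 4 Upper bound

Our algorithm estimates the probabilities of a few short events. It then finds any sources that reproduce these probabilities, and plans with them.

Let $\mathcal G$ be a family of subsets of $\mathcal X$, and fix a cut-off $L$. A **probe** over $\mathcal G$ is a sequence $w=(A_j,a_j,r_j)_{j\le h}$ with $h\le L$ and $A_j\in\mathcal G$. It *occurs* in an episode if, at each step $j\le h$, the observation lies in $A_j$, the action is $a_j$ and the reward is $r_j$. Let $P_Q(w)$ be the probability that $w$ occurs under uniformly random actions, and set
$$\Delta_{\mathcal G}(Q,Q')=\max_{w\text{ over }\mathcal G}|P_Q(w)-P_{Q'}(w)|.$$

**Algorithm 1 (Policy search by short probes).**

1. Collect $n$ episodes with uniformly random actions, stopping each after $L$ steps. Let $\widehat P(w)$ be the fraction in which $w$ occurs.
2. Let $\mathcal G=\{\pi_h^{-1}(a):\pi\in\Pi,\ h\le H,\ a\in[K]\}$.
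3. Choose sources $\widehat Q$ that minimize $\max_{w\text{ over }\mathcal G}|P_{\widehat Q}(w)-\widehat P(w)|$.
4. Return $\tilde\pi\in\arg\max_{\pi\in\Pi}V^\pi_{\widehat Q}$.

**Theorem 1 (Main Theorem).** *For every machine there are constants $L,k,C$ with the following property. For all $H\ge L$, all $\mathcal X$ and $Q$, every finite class $\Pi$ of Markov policies and every $\delta\in(0,1)$, Algorithm 1 satisfies*
$$V^{\tilde\pi}\ \ge\ \max_{\pi\in\Pi}V^\pi-C\,H^{k+1}\sqrt{\frac{\log(2H|\Pi|/\delta)}{n}}$$
*with probability at least $1-\delta$.*

For $H<L$, importance sampling loses only a constant factor, so all horizons are covered. The statistical part of the proof is routine.

**Lemma 1 (Probe estimation).** *For a fixed family $\mathcal G$, with probability at least $1-\delta$,*
$$\max_{w\text{ over }\mathcal G}|\widehat P(w)-P_Q(w)|\le\sqrt{\frac{\log\big(2L(|\mathcal G|bK)^L/\delta\big)}{2n}}.$$

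The sources need not be identifiable, so $\widehat Q$ can remain far from $Q$ however large $n$ is. The key lemma shows that agreement on short probes is nevertheless enough.

**Lemma 2 (Error propagation).** *For every machine there are constants $L,k$ and $C_0\ge1$ with the following property. Let $\mathcal P_1,\dots,\mathcal P_H$ be partitions of $\mathcal X$ into at most $B$ cells each, and let $\mathcal G$ contain all their cells. Let $\pi$ be a history-dependent, possibly randomized policy that uses each $x_h$ only through its cell in $\mathcal P_h$. Then for all sources $Q,Q'$,*
$$|V^\pi_Q-V^\pi_{Q'}|\le C_0H(BH)^k\,\Delta_{\mathcal G}(Q,Q').$$

To prove this, we write the difference of values as a polynomial in a number of variables that does not depend on $H$, $B$ or $\mathcal X$. We then apply the next lemma. For a polynomial $f$, let $\|f\|_{u,\rho}$ be the maximum of $|f(y)|$ over *complex* $y$ with $\|y-u\|_\infty\le\rho$.

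**Lemma 3 (Robust basis theorem).** *Let $\mathcal F$ be a nonempty set of real polynomials in $N$ variables. There are a finite subset $\mathcal F_0\subseteq\mathcal F$ and constants $k,C_{\mathcal F}$ such that, for every $f$ in the real linear span of $\mathcal F$, every $u\in[0,1]^N$ and every $\rho\in(0,1]$,*
$$|f(u)|\le C_{\mathcal F}\,\rho^{-k}\,\|f\|_{u,\rho}\max_{g\in\mathcal F_0}|g(u)|.$$

The degree of $f$ does not appear in this bound. For a fixed radius, $\|f\|_{u,\rho}$ can be exponential in $H$. For $\rho$ of order $1/(BH)$, however, each step of the perturbed process has total mass at most $1+1/H$, so $\|f\|_{u,\rho}=O(H)$. We prove Lemma 3 in Appendix A and the other statements in Appendix B.

**History-dependent policies.** A policy with memory may combine entire observations from different steps, so it need not factor through any small partition. Episodes of the same constant length still suffice.

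**Theorem 2 (Arbitrary policies).** *Fix a machine and take $L$ from Lemma 2. There are constants $C,\kappa$ such that the following holds for all $H\ge L$, all $\mathcal X$ and $Q$, all $\varepsilon,\delta\in(0,1)$ and every finite class $\Pi$ of history-dependent policies. From*
$$C(H/\varepsilon)^\kappa\log(2|\Pi|/\delta)$$
*uniformly random episodes of length $L$, one can estimate all values $V^\pi$, $\pi\in\Pi$, to within $\varepsilon$, with probability at least $1-\delta$.*

The proof constructs small partitions by running $\pi$ on artificial histories assembled from the data. It is given in Appendix B.3.

## 5 Lower Bound

We now show that the exponent has to depend on the machine, and that Assumption 1 cannot be dropped. We use a version of the lock of Dann et al. (2021) that needs only one source.

Let $K=2$. Observations are independent and uniform on $\{0,1\}^N$, and $\Pi$ consists of the $N$ coordinate maps. A hidden index $i^*$ defines the *key* $x_h(i^*)$ at step $h$. Each episode has its own hidden *timer* $T\ge1$, independent of the observations and actions. If the action equals the key at all steps $h\le T$, the lock opens and pays $1$ at every later step. All other rewards are $0$.

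**Theorem 3 (Lower bound).** *Suppose $\mathbb E T\le H/4$. Let $\alpha=\mathbb E(3/4)^T$ and $N=\lceil1/\alpha\rceil$. Suppose an algorithm uses $n$ episodes and, for every $i^*$, returns an $H/4$-optimal policy with probability at least $1/2$. Then $n+1\ge1/(8\alpha)$. The algorithm may explore adaptively and may return a policy outside $\Pi$.*

Define the **horizon exponent** $\kappa(\mathcal M)$ as the infimum of those $\kappa$ for which $O(H^\kappa\log(2|\Pi|/\delta)/\varepsilon^2)$ episodes suffice for all sources, all classes of stationary policies and all $\varepsilon,\delta\in(0,1)$. By Theorem 1 it is always finite.

An **$\ell$-lock** is a machine that implements the lock as follows. Its outcome $z$ consists of the key and a bit called the *tick*, and $T$ is the step at which the tick equals $1$ for the $\ell$-th time.

**Corollary 1.** *(a) Every $\ell$-lock has horizon exponent at least $\ell$.*

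*(b) If either $m$ or $b$ is allowed to be infinite, there is a fixed machine that requires $2^{\Omega(H)}$ episodes for classes with $\log|\Pi|=O(H)$.*

The proofs are in Appendix D.

## 6 Adaptive algorithms

### 6.1 Adaptivity to the type of memory

The constants in Theorem 1 are not explicit. They can be made explicit when the memory is a stack, but not in general.

The state of a **stack machine** consists of one of $c$ control states and a stack over $d$ symbols, which initially holds one symbol. The source, the reward and the move depend on the state only through the control state and the top symbol. A move changes the control state and replaces the top symbol by at most two symbols. Once the stack is empty, all rewards are $0$. A **two-counter machine** has a finite control and two counters that it can increment, decrement and test for zero.

**Theorem 4 (Horizon exponents).** *The largest horizon exponent in each family of machines is bounded as follows.*

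| Hidden memory | Largest horizon exponent |
|---|---|
| $d\ge3$ states | between $d-2$ and $8d+2$ |
| stack with $c$ control states and $d\ge4$ symbols | between $2^{d-3}$ and $4\cdot9^{c(c+1)d}+2$ |
| two counters | not bounded by any computable function of the machine's description length |

*Algorithm 1 attains the two upper bounds, with $L=2d$ and $L=9^{c(c+1)d}$ respectively.*

The order of growth in the first row is due to Dann et al. (2021), and we include it for comparison. For a stack, the generating function of the rewards is algebraic rather than rational. We extrapolate it with a classical theorem on multivalent functions (Appendix C.1).

### 6.2 Adaptivity to an unknown machine

The fitting step of Algorithm 1 uses only the **$L$-prefix** of the machine. This is the triple $(m,b,L)$, together with the finite table of sources used and rewards paid along every sequence of at most $L$ outcomes and actions. There are countably many prefixes, and we number them $j=2,3,\dots$.

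The planning step uses the whole machine. For stationary policies we can replace it by on-policy trials of a *barycentric spanner* (Awerbuch and Kleinberg, 2008). Every nonempty finite subset of $\mathbb R^D$ has such a spanner: a list of $D$ of its elements, possibly with repetitions, of which every element is a linear combination with coefficients in $[-1,1]$. To obtain one, choose a basis of the span with maximal volume and apply Cramer's rule.

**Algorithm 2 (Policy search in an unknown machine).** For each $j\ge1$ with $n_j=\lfloor n/(6j^2)\rfloor\ge1$, do the following.

1. If $j=1$, nominate the best policy according to importance sampling on $n_1$ uniformly random episodes, and go to step 5.
2. Take the parameters $(m,b,L)$ of prefix $j$ and let $D=\binom{H+mbK}{mbK}$. Skip this $j$ if $L>H$ or $D>n_j$. Otherwise, fit $\widehat Q$ by steps 1–3 of Algorithm 1 with $n_j$ episodes.
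3. Let $\varphi(\pi)\in\mathbb R^D$ list the monomials of degree at most $H$ in the $mbK$ numbers $\widehat Q_t(\pi^{-1}(a)\times\{z\})$. Find a spanner $\pi^1,\dots,\pi^D\in\Pi$, so that $\varphi(\pi)=\sum_i\xi_i(\pi)\varphi(\pi^i)$ with $|\xi_i(\pi)|\le1$.
4. Run each $\pi^i$ for $\lfloor n_j/D\rfloor$ episodes, with mean return $\overline V_i$. Nominate a maximizer of $\widetilde V^\pi=\sum_i\xi_i(\pi)\overline V_i$.
5. Run the nominee for $n_j$ episodes. Its score is its mean return minus $H\sqrt{\log(12j^2/\delta)/(2n_j)}$.

Return the nominee with the highest score, or any policy if there is no nominee.

**Theorem 5 (Adaptive upper bound).** *Algorithm 2 uses at most $n$ episodes. For every machine there are constants $C,\kappa$ such that, for all $H,\mathcal X,Q$, every finite class $\Pi$ of stationary policies and every $\delta\in(0,1)$,*
$$V^{\tilde\pi}\ \ge\ \max_{\pi\in\Pi}V^\pi-C\,H^{\kappa}\sqrt{\frac{\log(2|\Pi|/\delta)}{n}}$$
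*with probability at least $1-\delta$.*

The proof is in Appendix C.2.

## 7 Conclusion

Extrapolation from the start of an episode does not require finite rank. It works for every fixed machine with finitely many sources, and the type of memory affects only the constants and the exponent. Our results concern sample complexity: the algorithms are not computationally efficient, and Theorem 4 shows that the exponent can be enormous. We leave open whether the $1/\varepsilon^2$ rate extends to history-dependent policies, and whether a single counter with $d$ control states has an exponent polynomial in $d$.

## Appendix A. The robust basis theorem

We give $C^\infty(\mathbb R^N)$ its Fréchet topology, that of uniform convergence of all derivatives on compact sets.

**Theorem A (Malgrange, 1966, Chapter VI, §1).** *An ideal of $C^\infty(\mathbb R^N)$ generated by finitely many real-analytic functions is closed.*

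**Proof of Lemma 3.** By Hilbert's basis theorem, the polynomial ideal generated by $\mathcal F$ is generated by a finite subset $\mathcal F_0=\{f_1,\dots,f_J\}$. Let $I$ be the ideal that $\mathcal F_0$ generates in $C^\infty(\mathbb R^N)$. By Theorem A, $I$ is a Fréchet space. The continuous linear surjection
$$C^\infty(\mathbb R^N)^J\to I,\qquad (g_j)\mapsto\sum_jg_jf_j$$
is therefore open.

Consider the open set of tuples with $\sum_j\max_{[0,1]^N}|g_j|<1$. Its image contains $\{\phi\in I:\|\phi\|_{C^k(\Omega)}\le c\}$ for some integer $k$, some compact set $\Omega$ and some $c>0$. By scaling, every compactly supported $\phi\in I$ satisfies
$$|\phi(u)|\le c^{-1}\|\phi\|_{C^k(\mathbb R^N)}\max_j|f_j(u)|\qquad\text{for all }u\in[0,1]^N.\tag{1}$$

Fix a smooth function $\chi$ supported in $[-\frac12,\frac12]^N$ with $\chi(0)=1$. Given $f,u,\rho$, let $\phi(y)=\chi((y-u)/\rho)f(y)$. Then $\phi\in I$ and $\phi(u)=f(u)$. On the support of $\phi$, Cauchy's estimates give
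$$|\partial^\beta f(y)|\le\beta!\,(2/\rho)^{|\beta|}\|f\|_{u,\rho}$$
for every multi-index $\beta$. By Leibniz's rule, $\|\phi\|_{C^k(\mathbb R^N)}\le C'\rho^{-k}\|f\|_{u,\rho}$, where $C'$ depends only on $k$, $N$ and $\chi$. Substituting this into (1) proves the lemma. ∎

## Appendix B. Missing proofs from Section 4

For $A\subseteq\mathcal X$, let $Q[A]\in[0,1]^{m\times b}$ have entries $Q_t(A\times\{z\})$. A sequence of actions $a\in[K]^h$ and outcomes $z\in[b]^h$ determines the source indices $t_1,\dots,t_h$ and the rewards. For a reward sequence $r$, define the multilinear form
$$\Lambda_{a,r}(v_1,\dots,v_h)=\sum_{z\in[b]^h:\ (z,a)\text{ yields }r}\ \prod_{j=1}^h(v_j)_{t_j,z_j}.$$
It depends only on the machine. For a probe $w=(A_j,a_j,r_j)_{j\le h}$,
$$P_Q(w)=K^{-h}\Lambda_{a,r}(Q[A_1],\dots,Q[A_h]).\tag{2}$$

### B.1 Proof of Lemma 2

**The constants.** Let $q=2mb$, and write $v\in\mathbb C^q$ as a pair $(v',v'')$ of $m\times b$ arrays. The form
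$$E_{a,r}(v_1,\dots,v_h)=\Lambda_{a,r}(v_1',\dots,v_h')-\Lambda_{a,r}(v_1'',\dots,v_h'')$$
is multilinear. Let $U$ be a $q\times q$ matrix of variables with columns $U_1,\dots,U_q$. Let $\mathcal F$ consist of the polynomials
$$U\mapsto E_{a,r}(U_{i_1},\dots,U_{i_h}),\qquad h\ge1,\quad a\in[K]^h,\quad r\in[0,1]^h,\quad i\in[q]^h.$$
This set depends only on the machine. Lemma 3 provides $\mathcal F_0$, $k$ and $C_{\mathcal F}$. Fix one such expression for each member of $\mathcal F_0$, and let $L$ be the largest length $h$ among them.

**The difference of values lies in the span of $\mathcal F$.** By conditioning on its internal randomness, we may assume that $\pi$ is deterministic. For $A\in\mathcal G$, put $v(A)=(Q[A],Q'[A])\in[0,1]^q$. Let the columns of $U^*$ be a barycentric spanner of these vectors, so that $v(A)=U^*\xi(A)$ with $\|\xi(A)\|_\infty\le1$. Each column of $U^*$ is of the form $v(A)$, so (2) gives
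$$\max_{g\in\mathcal F_0}|g(U^*)|\le K^L\Delta_{\mathcal G}(Q,Q').\tag{3}$$

Call a sequence $(A_j,a_j,r_j)_{j\le H}$ with $A_j\in\mathcal P_j$ *consistent* if each $a_j$ is the action that $\pi$ takes on that history. Define
$$f(U)=\sum_{\text{consistent}}\Big(\sum_{j\le H}r_j\Big)E_{a,r}\big(U\xi(A_1),\dots,U\xi(A_H)\big).$$
Only finitely many terms are nonzero, and multilinearity shows that $f$ lies in the span of $\mathcal F$. Under $\pi$ and $Q$, a consistent sequence has probability $\Lambda_{a,r}(Q[A_1],\dots,Q[A_H])$. Hence $f(U^*)=V^\pi_Q-V^\pi_{Q'}$.

**The polynomial $f$ is bounded near $U^*$.** Let $\rho=1/(BbqH)$, and let $U$ be a complex matrix whose entries are within $\rho$ of those of $U^*$. Each entry of $U\xi(A)$ is within $q\rho$ of the corresponding entry of $v(A)$. So for all $j$ and $t$,
$$\sum_{A\in\mathcal P_j}\sum_{z\in[b]}\big|(U\xi(A))'_{t,z}\big|\le1+Bbq\rho=1+\frac1H,\tag{4}$$
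and the same holds for the second half $(U\xi(A))''$.

The cells $A_{1:H}$ and outcomes $z_{1:H}$ determine the actions and rewards under $\pi$. Moreover, $t_j$ depends only on $A_{1:j-1}$ and $z_{1:j-1}$. The first halves therefore contribute to $|f(U)|$ at most
$$H\sum_{A_{1:H},\,z_{1:H}}\ \prod_{j=1}^H\big|(U\xi(A_j))'_{t_j,z_j}\big|\le H(1+1/H)^H\le eH,$$
where we summed over $(A_j,z_j)$ for $j=H,\dots,1$ and used (4). The second halves obey the same bound. Thus $\|f\|_{U^*,\rho}\le2eH$.

Lemma 3 and (3) now give
$$|V^\pi_Q-V^\pi_{Q'}|\le C_{\mathcal F}(BbqH)^k\cdot2eH\cdot K^L\Delta_{\mathcal G}(Q,Q').\qquad∎$$

### B.2 Proofs of Lemma 1 and Theorem 1

Each action sequence of length $h$ admits at most $b^h$ reward sequences. So at most $L(|\mathcal G|bK)^L$ probes can occur. Hoeffding's inequality and a union bound prove Lemma 1.

For Theorem 1, let $\eta$ be the bound in Lemma 1, where $|\mathcal G|\le KH|\Pi|$. On the event of that lemma, the true sources achieve objective value at most $\eta$ in step 3 of Algorithm 1. Hence $\Delta_{\mathcal G}(Q,\widehat Q)\le2\eta$. Lemma 2 with $\mathcal P_h=\{\pi_h^{-1}(a)\}_{a\in[K]}$ yields
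$$|V^\pi_{\widehat Q}-V^\pi|\le2C_0H(KH)^k\eta\qquad\text{for all }\pi\in\Pi.\tag{5}$$
The suboptimality of $\tilde\pi$ is at most twice this bound. ∎

### B.3 Proof of Theorem 2

It suffices to estimate the value of one policy $\pi$ with success probability $4/5$, from $C(H/\varepsilon)^\kappa$ uniformly random episodes. Indeed, the data do not depend on $\pi$, so the median over $O(\log(2|\Pi|/\delta))$ independent data sets is accurate for all policies at once.

Fix $\pi$, recall that $q=2mb$, and set
$$\gamma=\frac{\varepsilon}{8qH^2},\qquad B=\lceil2\sqrt q/\gamma\rceil^q,\qquad J=\lceil2/\gamma^2\rceil.$$

Let $S\subseteq\mathcal X$. A *table* over $S$ assigns a pair in $S\times[b]$ to each step and each source. Given a table, a step $h$ and an outcome $z$, let $g(x)$ be the return of $\pi$ when step $h$ uses $(x,z)$ and all other steps read their pairs from the table. A **slice** over $S$ is a set $\{x\in\mathcal X:g(x)\ge c\}$, where $c$ is one of the at most $(bK)^H$ possible returns.

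A **sketch** over $S$ is a map $\psi=\psi_J:\mathcal X\to[B]$ built by
$$\psi_0\equiv1,\qquad\psi_i(x)=\sigma_i\big(\psi_{i-1}(x),\mathbf 1\{x\in G_i\}\big),$$
where the $G_i$ are slices over $S$ and the maps $\sigma_i:[B]\times\{0,1\}\to[B]$ are arbitrary. Let $\mathcal G_S$ be the family of all cells of all sketches over $S$.

**Lemma 4 (Sketching).** *If $Q'$ and $Q''$ are supported on $S\times[b]$, then*
$$|V^\pi_{Q'}-V^\pi_{Q''}|\le\varepsilon/4+C_0H(BH)^k\Delta_{\mathcal G_S}(Q',Q'').$$

**Proof.** Pick one of the $2m$ sources in $Q'$ and $Q''$ uniformly, and draw $(X,Z)$ from it. Let $Y\in\{0,1\}^q$ be the indicator vector of the pair (chosen source, $Z$). For a map $\psi$ on $\mathcal X$, write $Y_\psi=\mathbb E[Y\mid\psi(X)]$ and $W(\psi)=\mathbb E\|Y-Y_\psi\|_2^2\in[0,1]$.

We first find a sketch such that
$$\big\|\mathbb E[(Y-Y_\psi)\mathbf 1_G(X)]\big\|_2\le\gamma\qquad\text{for every slice }G.\tag{6}$$
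Start from $\psi\equiv1$. If $G$ violates (6), let $\psi'=(\psi,\mathbf 1_G)$. By orthogonality and Jensen's inequality,
$$W(\psi)-W(\psi')=\mathbb E\|Y_{\psi'}-Y_\psi\|_2^2\ge\big\|\mathbb E[(Y_{\psi'}-Y_\psi)\mathbf 1_G(X)]\big\|_2^2>\gamma^2.$$
Split $[0,1]^q$ into $B$ boxes of diameter at most $\gamma/2$. Let $\psi''$ be the index of the box containing $Y_{\psi'}$, chosen arbitrarily on cells of $\psi'$ with probability zero. Then
$$W(\psi'')-W(\psi')=\mathbb E\|Y_{\psi'}-Y_{\psi''}\|_2^2\le\gamma^2/4.$$
Replacing $\psi$ by $\psi''$ is one round of a sketch, and it lowers $W$ by more than $3\gamma^2/4$. So (6) holds after at most $J$ rounds. We pad with rounds that change nothing.

Let $\bar\pi$ be the randomized policy that, on seeing $x$, draws $\tilde x$ from the law of $X$ given $\psi(X)=\psi(x)$ and passes $\tilde x$ to $\pi$. Running $\bar\pi$ with $Q'$ is the same as running $\pi$ with the sources $\widetilde Q'$, where $\widetilde Q'_t$ is the resulting law of $(\tilde x,z)$. These sources are also supported on $S\times[b]$. The difference $(Q'_t-\widetilde Q'_t)(G\times\{z\})$ is $2m$ times one coordinate of the vector in (6). Its absolute value is therefore at most $2m\gamma$ for every slice $G$.

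Now replace $Q'$ by $\widetilde Q'$ one step at a time. For step $h$, draw in advance a pair for every other step and every source, and condition on this table. The table determines the source $t$ used at step $h$. With $g_z(x)$ denoting the return when step $h$ uses $(x,z)$, the replacement changes the conditional expected return by
$$\Big|\sum_{z\in[b]}\int_0^H(Q'_t-\widetilde Q'_t)\big(\{g_z\ge c\}\times\{z\}\big)\,dc\Big|\le qH\gamma.$$
Here we used that each set $\{g_z\ge c\}$ is a slice or is empty. Summing over $h$ gives $|V^\pi_{Q'}-V^{\bar\pi}_{Q'}|\le qH^2\gamma=\varepsilon/8$. The same bound holds for $Q''$, with the same $\bar\pi$. Finally, Lemma 2 applies to $\bar\pi$, which uses $x$ only through $\psi(x)$. ∎

**The estimator.** Collect two batches of $n$ uniformly random episodes of length $L$. Let $S$ consist of the observations in the first batch and one fixed point $x^\circ\in\mathcal X$. Compute $\widehat P$ from the second batch. Among sources supported on $S\times[b]$, let $\widehat Q$ minimize $\max_{w\text{ over }\mathcal G_S}|P_{\widehat Q}(w)-\widehat P(w)|$. Output $V^\pi_{\widehat Q}$.

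To analyze it, we construct sources $Q^S$, supported on $S\times[b]$, that have nearly the right value and nearly the right probe probabilities. Put
$$\Xi=C_0H(BH)^k,\qquad \nu=\frac{\varepsilon}{12m\Xi},\qquad N=\lfloor n\nu/2\rfloor.$$

**Step 1: rare sources do not matter.** Call a source *rare* if a uniformly random episode of length $L$ uses it with probability less than $\nu$, and *common* otherwise. Let $\overline Q$ be $Q$ with each rare source replaced by the point mass at $(x^\circ,1)$. Coupling the two processes until a rare source is used shows that
$$|P_Q(w)-P_{\overline Q}(w)|\le m\nu\qquad\text{for every probe }w.\tag{7}$$

To compare the values, consider two auxiliary tuples of sources with observation space $([m]\times[b])\cup\{\circ\}$. In the first, source $t$ draws $z$ as $Q_t$ does and shows the observation $(t,z)$. The second is identical, except that rare sources show $\circ$ and have $z=1$. The same coupling bounds their probe distance by $m\nu$.

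Consider the randomized policy that converts $(t,z)$ into a draw from $Q_t(\cdot\mid z)$, converts $\circ$ into $x^\circ$, and passes the result to $\pi$. Its values under the two auxiliary tuples are $V^\pi$ and $V^\pi_{\overline Q}$. Lemma 2, with $mb+1\le B$ singleton cells, gives
$$|V^\pi-V^\pi_{\overline Q}|\le\Xi m\nu.\tag{8}$$

**Step 2: empirical sources have the right value.** Generate the first batch from independent lists $(X_{t,i},Z_{t,i})_{i\le nL}$ of i.i.d. draws from $Q_t$, each consumed in order. For common $t$, let $Q^S_t$ be the empirical law of the first $N$ pairs. For rare $t$, let $Q^S_t=\overline Q_t$. By Chernoff's bound, every common source is used at least $N$ times, except with probability $me^{-n\nu/8}$. In that case $Q^S$ is supported on $S\times[b]$.

An episode under $Q^S$ can be generated from $H$ independent uniform indices in $[N]$, one per step. When these indices are distinct, averaging over the lists gives an episode under $\overline Q$. Likewise, two episodes with $2H$ distinct indices become two independent episodes under $\overline Q$. The collision probabilities are at most $H^2/(2N)$ and $2H^2/N$, so
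$$\big|\mathbb EV^\pi_{Q^S}-V^\pi_{\overline Q}\big|\le\frac{H^3}{2N},\qquad\big|\mathbb E(V^\pi_{Q^S})^2-(V^\pi_{\overline Q})^2\big|\le\frac{2H^4}{N}.$$
It follows that $\mathbb E(V^\pi_{Q^S}-V^\pi_{\overline Q})^2\le3H^4/N$. With probability at least $19/20$,
$$|V^\pi_{Q^S}-V^\pi_{\overline Q}|\le8H^2/\sqrt N.\tag{9}$$

**Step 3: empirical sources fit the probes.** Describe a cell of a sketch by its tables, steps, outcomes, thresholds, maps $\sigma_i$ and cell index. In the tables, name each observation by its position $(t,i)$ in the lists, or as $x^\circ$. The set of such descriptions does not depend on the data, and it covers all of $\mathcal G_S$. Its size is at most $e^\Gamma$, where
$$\Gamma=CJ\big(H\log(2n)+B\log B\big).$$

One description names at most $JHm$ list entries. Conditioned on these entries, its cell $A$ is fixed and the other entries remain independent draws. By Hoeffding's inequality and a union bound, with probability at least $19/20$, all $A\in\mathcal G_S$ satisfy
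$$\|Q^S[A]-\overline Q[A]\|_\infty\le\eta_1:=\frac{JHm}{N}+\sqrt{\frac{\Gamma+\log(40mb)}{2N}}.$$
The right side of (2) has at most $b^L$ monomials of degree at most $L$, in variables that lie in $[0,1]$. Hence $\Delta_{\mathcal G_S}(Q^S,\overline Q)\le Lb^L\eta_1$.

The second batch is independent of $S$. By Lemma 1, with probability at least $19/20$, it estimates all probes over $\mathcal G_S$ to within
$$\eta_2:=\sqrt{\frac{L\Gamma+L\log(bK)+\log(40L)}{2n}}.$$
Together with (7), this shows that $Q^S$ achieves objective value at most $\eta:=Lb^L\eta_1+m\nu+\eta_2$. Therefore $\Delta_{\mathcal G_S}(\widehat Q,Q^S)\le2\eta$.

**Step 4: conclusion.** Apply Lemma 4 to $\widehat Q$ and $Q^S$, and add (8) and (9). Since $3\Xi m\nu=\varepsilon/4$, we obtain
$$|V^\pi_{\widehat Q}-V^\pi|\le\frac\varepsilon2+2\Xi(Lb^L\eta_1+\eta_2)+\frac{8H^2}{\sqrt N}.$$
The quantities $B$, $J$, $\Xi$ and $1/\nu$ are polynomial in $H/\varepsilon$, and $\Gamma$ is at most such a polynomial times $\log(2n)$. So for a suitable $n\le C(H/\varepsilon)^\kappa$, the last two terms sum to at most $\varepsilon/2$ and $me^{-n\nu/8}\le1/20$. The four failure events then have total probability at most $1/5$. ∎

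## Appendix C. Adaptive upper bounds

### C.1 Upper bounds in Theorem 4

A holomorphic function is *$p$-valent* if it takes each value at most $p$ times.

**Theorem B (Biernacki, 1936; see Batenkov and Yomdin, 2014, Theorem 2.1).** *If $\sum_hf_h\zeta^h$ is $p$-valent in the unit disc, then $|f_h|\le A_p\,h^{2p}\max_{1\le j\le p}|f_j|$ for all $h\ge1$, where $A_p$ depends only on $p$.*

Fix a stationary policy $\pi$ and sources $Q,Q'$. Let $R_h$ and $R'_h$ be the corresponding expected rewards at step $h$, and let $f(\zeta)=\sum_{h\ge1}(R_h-R'_h)\zeta^h$. We show below that $f$ is zero or $p$-valent, with $p=2d$ for finite machines and $p=9^{c(c+1)d}$ for stack machines.

This suffices. Take $L=p$. By (2), $|R_h-R'_h|\le(bK^2)^p\Delta_{\mathcal G}(Q,Q')$ for $h\le p$. Theorem B then gives $|V^\pi_Q-V^\pi_{Q'}|\le CH^{2p+1}\Delta_{\mathcal G}(Q,Q')$. The argument of Appendix B.2, now with $|\mathcal G|\le K|\Pi|$, bounds the horizon exponent by $4p+2$.

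**Finite machines.** The hidden state is a Markov chain on $d$ states. So $\sum_hR_h\zeta^h$ is a rational function of degree at most $d$, and $f$ has degree at most $2d$.

**Stack machines.** We use the standard equations for probabilistic pushdown automata (Esparza et al., 2004). Start in control state $e$ with the single symbol $Y$, and let $\tau$ be the number of steps until the stack is empty. For $|\zeta|<1$, define
$$G_{eYe'}=\mathbb E\big[\zeta^\tau;\ \tau<\infty,\ \text{final control state is }e'\big],\qquad F_{eY}=\mathbb E\sum_{h\le\tau}\zeta^hr_h.$$
Let $\bar r$ be the mean of the first reward. Let $\mu(e_1,\omega)$ be the probability that the first move enters control state $e_1$ and replaces $Y$ by the word $\omega$. Both depend on $(e,Y)$. Conditioning on the first move gives
$$G_{eYe'}=\zeta\Big[\mu(e',\emptyset)+\sum_{e_1,Z}\mu(e_1,Z)G_{e_1Ze'}+\sum_{e_1,e_2,Z,Z'}\mu(e_1,ZZ')G_{e_1Ze_2}G_{e_2Z'e'}\Big],$$
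$$F_{eY}=\zeta\Big[\bar r+\sum_{e_1,Z}\mu(e_1,Z)F_{e_1Z}+\sum_{e_1,Z,Z'}\mu(e_1,ZZ')\Big(F_{e_1Z}+\sum_{e_2}G_{e_1Ze_2}F_{e_2Z'}\Big)\Big].$$

Collect these functions, for both $Q$ and $Q'$, into a vector $y(\zeta)$ with $N=2c(c+1)d$ coordinates. It is holomorphic in the unit disc, vanishes at $0$ and solves $y=\zeta\Psi(y)$, where $\Psi$ has degree at most two. Moreover, $f(\zeta)=\lambda(y(\zeta))$, where $\lambda$ is a difference of two coordinates.

The equations $y-\zeta\Psi(y)=0$ define an algebraic set in $\mathbb C^{1+N}$. Their Jacobian in $y$ at the origin is the identity. So exactly one irreducible component $\mathcal C$ passes through the origin, and it is a curve that locally coincides with the graph of $y$. By the identity theorem, $\mathcal C$ contains the graph over the whole disc.

Bézout's inequality states that the degrees of the irreducible components sum to at most the product of the degrees of the equations (Heintz, 1983). Thus $\deg\mathcal C\le3^N=p$. If $f\not\equiv0$, then $f$ is nonconstant because $f(0)=0$, so no hyperplane $\{\lambda(y)=\text{const}\}$ contains $\mathcal C$. Each such hyperplane therefore meets $\mathcal C$ in at most $p$ points, and $f$ is $p$-valent. ∎

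### C.2 Proof of Theorem 5

The algorithm uses at most $\sum_j3n_j\le n$ episodes. By Hoeffding's inequality, the mean return in step 5 differs from the nominee's value by more than the subtracted term with probability at most $\delta/(6j^2)$. So, except with probability $\delta/3$, the returned policy is worse than the nominee of any $j$ by at most twice that term. It remains to find one good nominee whose index is bounded in terms of the machine.

Take $L$ from Lemma 2. If $H<L$, we use $j=1$. The importance-weighted returns are at most $LK^L$, so Hoeffding's inequality and a union bound over $\Pi$ give the claim.

Otherwise, let $j$ be the index of the true $L$-prefix. Note that $D\le(H+1)^{mbK}$. If $n_j<D$, the claimed error exceeds $H$ for suitable $C$ and $\kappa$, and there is nothing to prove. So assume $n_j\ge D$, which also gives $n_j\ge n/(12j^2)$.

By (5) and Hoeffding's inequality, except with probability $2\delta/3$, we have for all $\pi$ and $i$
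$$|V^\pi_{\widehat Q}-V^\pi|\le e_1:=CH^{k+1}\sqrt{\frac{\log(2|\Pi|/\delta)}{n_j}},\qquad|\overline V_i-V^{\pi^i}|\le e_2:=H\sqrt{\frac{D\log(6D/\delta)}{n_j}}.$$
Here $V^\pi_{\widehat Q}$ is the value in the true machine with sources $\widehat Q$, which the algorithm never computes. It equals
$$\sum_{a,r}\Big(\sum_hr_h\Big)\Lambda_{a,r}\big(\widehat Q[\pi^{-1}(a_1)],\dots,\widehat Q[\pi^{-1}(a_H)]\big).$$
This is a linear function of $\varphi(\pi)$ whose coefficients do not depend on $\pi$. Hence $V^\pi_{\widehat Q}=\sum_i\xi_i(\pi)V^{\pi^i}_{\widehat Q}$, and
$$|\widetilde V^\pi-V^\pi|\le e_1+D(e_1+e_2)\qquad\text{for all }\pi\in\Pi.$$
The suboptimality of the nominee is at most twice this bound, which has the required form. ∎

## Appendix D. Lower bounds

### D.1 Proof of Theorem 3

The policy $x\mapsto x(i^*)$ has value $\mathbb E(H-T)_+\ge3H/4$. An $H/4$-optimal policy thus has value at least $H/2$, and it earns a positive reward with probability at least $1/2$. Let the algorithm run its output for one extra episode. For every $i^*$, it then sees a positive reward within $n+1$ episodes with probability at least $1/4$.

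Consider a *null run* with the same observations, timers and internal randomness, in which every reward is reported as $0$. Its observations and actions are independent of $i^*$ and of the timers. The real run agrees with it until the first positive reward.

In a given episode of the null run, let $N_h$ count the indices $i$ with $x_j(i)=a_j$ for all $j\le h$. Given the past, the number $Y$ of these indices with $x_{h+1}(i)=1$ is binomial with parameters $N_h$ and $1/2$. Whatever the action, $N_{h+1}\le\max\{Y,N_h-Y\}$. Therefore
$$\mathbb E[N_{h+1}\mid\text{past}]\le\frac{N_h}2+\frac{\sqrt{N_h}}2\le\frac34N_h+\frac14,$$
and so $\mathbb EN_h\le1+(3/4)^hN$.

For a uniformly random $i^*$, the actions of this episode would earn a positive reward with probability
$$\frac1N\,\mathbb E\big[N_T\mathbf 1\{T<H\}\big]\le\frac1N+\alpha\le2\alpha.$$
A union bound over the episodes gives $1/4\le2(n+1)\alpha$. ∎

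### D.2 Proof of Corollary 1

(a) For $H\ge12\ell$, let the ticks be independent Bernoulli variables with mean $\theta=4\ell/H$. Then $T$ is a sum of $\ell$ geometric variables, so $\mathbb ET=H/4$ and
$$\alpha=\Big(\frac{3\theta}{1+3\theta}\Big)^\ell\le\Big(\frac{12\ell}{H}\Big)^\ell.$$
Theorem 3 gives $n+1\ge\frac18\big(H/(12\ell)\big)^\ell$, while $\log|\Pi|=O(\ell\log H)$. Letting $H\to\infty$ proves the claim.

(b) If $m$ is infinite, take a $1$-lock that uses source $h$ at step $h$, and let only source $\lfloor H/4\rfloor$ produce a tick. If $b$ is infinite, let the outcome include an integer, and let the first such integer set the timer. In both cases a suitable choice of sources makes $T=\lfloor H/4\rfloor$. Theorem 3 then applies with $\alpha=(3/4)^{\lfloor H/4\rfloor}$. ∎

### D.3 Lower bounds in Theorem 4

By Corollary 1(a), it suffices to build $\ell$-locks with large $\ell$.

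**Finite machines.** Use $\ell$ states to count ticks, one open state and one dead state. This gives $\ell=d-2$.

**Stack machines.** Use one control state and the symbols $\mathrm{Start},\mathrm{Open},\mathrm{Dead},Y_0,\dots,Y_{d-4}$. The symbols $\mathrm{Open}$ and $\mathrm{Dead}$ stay forever once they are on top, and the reward is $1$ exactly when $\mathrm{Open}$ is on top. For any other top symbol, a wrong action replaces it by $\mathrm{Dead}$, and a correct action without a tick leaves it unchanged. A correct action with a tick applies the matching rule among
$$\mathrm{Start}\to Y_{d-4}\,\mathrm{Open},\qquad Y_i\to Y_{i-1}Y_{i-1}\quad(i\ge1),\qquad Y_0\to\emptyset.$$
Removing $Y_i$ takes $2^{i+1}-1$ ticks, so this machine is a $2^{d-3}$-lock.

**Two counters.** Given a deterministic two-counter program, build a lock that executes one instruction per tick, starting from zero counters, and opens when the program halts. If the program halts after $\ell$ instructions, this machine is an $\ell$-lock, so its horizon exponent is at least $\ell$. A computable bound on the exponent would therefore bound the running time of every halting program. This would decide the halting problem for two-counter programs, which is undecidable (Minsky, 1967). ∎
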